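\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\xin}{\bx_{\mathrm{init}}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Grad}{\textsc{Grad}}
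\newcommand{\st}[2]{[\![\nabla F(#1)]\!]_{#2}}

\title{Optimal Stochastic Non-convex Optimization at All Radii Simultaneously
through Self-Restarting Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for non-smooth non-convex optimization are stated in terms of $(\delta,\epsilon)$-stationary points, where the radius $\delta$ is chosen in advance. We show that no choice is needed. Using $N$ stochastic gradients, a restarted momentum method finds a \emph{single} point that is $(\delta,O((N\delta)^{-1/3}))$-stationary \emph{for every} $\delta>0$. This is the optimal rate for one prescribed radius, with no logarithmic loss. The method accelerates when the objective is more regular, and we determine the minimax rate of all-radii stationarity, up to a universal constant, for every modulus of continuity of the gradient and every non-degenerate noise level. The same point attains the standard optimal or best-known rates for smooth, second-order smooth and weakly convex objectives. Finally, under bounded noise, the leading term is attainable without knowing the initial gap, the smoothness or the noise level.
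\end{abstract}

\section{Introduction}

The training losses of modern machine learning are usually neither convex nor smooth. For such objectives, the standard tractable goal is a $(\delta,\epsilon)$-stationary point: a point $\bx$ such that some average of gradients taken within distance $\delta$ of $\bx$ has norm at most $\epsilon$ \citep{goldstein,zhang2020}. The online-to-non-convex conversion of \citet{cmo} finds one with $O(\gamma G^2\delta^{-1}\epsilon^{-3})$ stochastic gradients, where $\gamma$ bounds the initial suboptimality and $G^2$ bounds the second moment of the gradients. This rate is optimal, and \citet{kornowski} recently showed that exact gradients do not improve it for zero-respecting methods.

This theory does not say what $\delta$ should be. A budget of $N$ gradients buys any one pair on the curve $\delta\epsilon^3\approx\gamma G^2/N$, and these pairs are incomparable. A large radius accepts a point high on the wall of a sharp valley. A small radius forces a large $\epsilon$, and so accepts a point in the middle of a long, gentle slope. The choice also determines which classical rate one recovers: smooth objectives call for $\delta\propto\epsilon$, and second-order smooth ones for $\delta\propto\sqrt\epsilon$. \citet{cmo} tune their algorithm separately for each case, and close by asking for methods that adapt to unknown parameters.

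We prove that one point can satisfy the entire curve. With $N$ gradients we find $\bx$ such that
\begin{equation}\label{eq:intro}
\sup_{\delta>0}\ \delta\,\epsilon_{\bx}(\delta)^3= O\!\left(\frac{\gamma G^2}{N}\right),
\end{equation}
where $\epsilon_{\bx}(\delta)$ is the infimum of all $\epsilon$ for which $\bx$ is $(\delta,\epsilon)$-stationary. The left side is a measure of stationarity with no free parameter. A single-radius guarantee bounds it only by $O(N^{-2/5})$ (Section~\ref{sec:stat}). Running an algorithm once for each radius does not give \eqref{eq:intro} either, since the runs return different points.

Our starting point is a coincidence in the tuning of \citet{cmo}. Their online learner has domain radius $D=\delta/T$ and is reset every $T\approx(GN\delta/\gamma)^{2/3}$ rounds, so its learning rate is
\[
\frac{D}{G\sqrt T}\approx\frac{\gamma}{G^2N},
\]
which does not depend on $\delta$. Thus all radii use the same momentum dynamics, interrupted at different times. We let the gradients decide when to interrupt: the momentum is reset once the sum of the $t$ gradients since the last reset has norm above a constant times $G\sqrt t$. Every reset is paid for by a decrease of the objective, so eventually a long stretch passes without one. The first point of that stretch is stationary at every radius. Its first few gradients certify the small radii, and its later gradients certify the large ones.

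Our results are as follows.
\begin{itemize}
\item We prove \eqref{eq:intro} and its analogue for every modulus of continuity of $\nabla F$ (Theorem~\ref{thm:main}). For $H$-smooth objectives with gradient variance $\sigma^2$, the right side becomes $\gamma^2H/N^2+\gamma\sigma^2/N$. Even at one radius with exact gradients, this improves the $O(\epsilon^{-5/3}\delta^{-1/3})$ complexity of \citet{cmo} to $O(\epsilon^{-3/2}\delta^{-1/2})$ for $\delta\ge\epsilon/H$. They obtain the latter rate only with a Lipschitz Hessian.
\item These all-radii bounds are minimax optimal among all randomized algorithms (Theorem~\ref{thm:lower}).
\item The same output attains the $\epsilon^{-2}$ and $\epsilon^{-4}$ rates for smooth objectives, the $\epsilon^{-7/4}$ and $\epsilon^{-7/2}$ rates for second-order smooth objectives, and the Moreau envelope rates for weakly convex objectives (Section~\ref{sec:classical}). The algorithm is not told whether the last two properties hold.
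\item Under bounded noise, one algorithm that is given no problem parameter attains the leading term of all these bounds, up to a universal constant, for all sufficiently large $N$ (Theorem~\ref{thm:free}).
\end{itemize}

\section{Definitions and Setup}

Let $F:\cH\to\R$ be a differentiable function on a separable real Hilbert space. We are given $\xin$ with $F(\xin)-F^\star\le\gamma$, where $F^\star=\inf F$. A query $\Grad(\bx)$ uses fresh randomness and returns a vector $\bg$ with $\E[\bg]=\nabla F(\bx)$ and $\E\|\bg-\nabla F(\bx)\|^2\le\sigma^2$. Function values are not available. We describe the regularity of $F$ by
\begin{equation}\label{eq:modulus}
\|\nabla F(\bx)-\nabla F(\by)\|\le\omega(\|\bx-\by\|),
\end{equation}
where $\omega:[0,\infty)\to[0,\infty)$ is continuous, concave, non-decreasing and not identically zero. We allow $\omega(0)>0$. A $G$-Lipschitz objective with no smoothness has $\omega\equiv2G$, an $H$-smooth one has $\omega(s)=Hs$, and H\"older gradients correspond to $\omega(s)=Hs^\nu$.

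By \eqref{eq:modulus} the gradient grows at most linearly. Hence the fundamental theorem of calculus holds along segments, and all one-step expectations below are finite. Non-differentiable Lipschitz objectives on $\R^d$ can be made differentiable by an arbitrarily small random perturbation \citep[Proposition 2]{cmo}.

We write $\clip_R(\bg)=\bg\min\{1,R/\|\bg\|\}$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. We have not tried to optimize them.

\subsection{Stationarity at All Radii}\label{sec:stat}

We will control a quantity slightly larger than $\epsilon_\bx(\delta)$.

\begin{Definition}\label{def:stat}
For $\delta>0$, let
\[
\st{\bx}{\delta}=\inf_{\by}\Big\{\big\|\E[\nabla F(\by)]\big\|+\frac1\delta\big|\E\langle\nabla F(\by),\by-\bx\rangle\big|\Big\},
\]
where $\by$ is uniform on a finite list of points within distance $\delta$ of $\bx$. Define
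\[
\cS(\bx)=\sup_{\delta>0}\ \delta\,\st{\bx}{\delta}^3~.
\]
\end{Definition}

Dropping the second term in the infimum gives $\epsilon_\bx(\delta)$, so $\epsilon_\bx(\delta)\le(\cS(\bx)/\delta)^{1/3}$ for all $\delta$. The second term is familiar from accuracy certificates in convex optimization \citep{nor}, and we use it for weakly convex objectives. Our upper bounds include it, and our lower bounds hold without it.

To see what one radius gives, let $F$ be $G$-Lipschitz, let $F(\bx)-F^\star\le\gamma$, and let $\bx$ be $(\delta_0,\epsilon_0)$-stationary with $\delta_0\epsilon_0^3=\gamma G^2/N$. Then $\epsilon_\bx(\delta)\le G$ for $\delta<\delta_0$, and $\epsilon_\bx(\delta)\le\min\{\epsilon_0,\gamma/\delta\}$ for $\delta\ge\delta_0$. The resulting bound on $\sup_\delta\delta\epsilon_\bx(\delta)^3$ is $\max\{G^3\delta_0,\gamma\epsilon_0^2\}$, which is $\gamma G^2N^{-2/5}$ for the best $\delta_0$.

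\citet{cmo} also require $\E[\by]=\bx$, in order to treat second-order smooth objectives. Like \citet{zhang2020}, we do not impose this. We obtain the second-order smooth rates for our output directly.

\subsection{The Effective Gradient Scale}

All our rates are expressed through one function. Put $\Omega(s)=\omega(s)+\sigma$. For $\lambda>0$, let $a(\lambda)$ be the unique positive solution of
\[
a=\Omega(\lambda/a)~.
\]
It exists because $\Omega(\lambda/a)-a$ is continuous and strictly decreasing in $a$, and changes sign. Informally, if the gradient is much larger than $a(\lambda)$, then a single gradient step can lower $F$ by $\lambda$.

If $\E\|\bg\|^2\le G^2$, we may take $\omega\equiv2G$ and $\sigma=G$, so $a(\lambda)=3G$. If $\omega(s)=Hs^\nu$, then $a(\lambda)$ lies between the maximum and the sum of $\sigma$ and $(H\lambda^\nu)^{1/(1+\nu)}$. Concavity gives $\Omega(\theta s)\le\theta\,\Omega(s)$ for $\theta\ge1$, and therefore
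\begin{align}
&a(\lambda)\le a(\theta\lambda)\le\sqrt\theta\,a(\lambda)&&\text{for }\theta\ge1,\label{eq:amono}\\
&\sigma\le a\quad\text{and}\quad\Omega(s)\le a+a^2s/\lambda&&\text{for }a\ge a(\lambda),\ s\ge0.\label{eq:valid}
\end{align}

\subsection{Related Work}

The online-to-non-convex conversion \citep{cmo} is the closest predecessor of our method. We scale steps by exponential random variables, an idea of \citet{zc}. Their relaxed notion of stationarity replaces $\delta$ by a penalty weight, which must likewise be chosen. The Goldstein modulus of \citet{kl} needs no radius, and records the place where $\epsilon_\bx(\delta)$ crosses $\delta$.

Our update is an undamped form of the continuized Nesterov method \citep{even}, which \citet{hermant} analyze for non-convex objectives with a Lipschitz Hessian. For that class, \citet{ll} use a restart rule based on accumulated movement, \citet{mt} give a parameter-free deterministic method, and \citet{pjm} obtain $O(\epsilon^{-7/4}+\sigma^2\epsilon^{-7/2})$ by refining the conversion. These works aim at a small gradient at one point. The new ingredients here are a restart boundary that serves every radius at once, and an auditing scheme that makes it lossless under noise.

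In convex optimization, \citet{nesterov} adapts to unknown H\"older smoothness, and \citet{ch} show that adapting to an unknown distance to the optimum has an unavoidable price under noise. For smooth non-convex objectives, \citet{ak} and \citet{kj} match tuned SGD up to polylogarithmic factors. A recent preprint \citep{anytime} announces a parameter-free anytime algorithm for Goldstein stationarity. We have not compared its statements with ours, and we claim no priority for parameter-freeness on Lipschitz objectives as such.

\section{Self-Restarting Momentum}

Algorithm~\ref{alg:main} takes a target decrease per step $\lambda$, a gradient scale $a$, and an integer $k\ge0$. It uses the constants
\[
\kappa=1000,\qquad A=\kappa a,\qquad\eta=\frac{\lambda}{8a^2},\qquad T=2^{k+1}-1~.
\]
The run is divided into \emph{epochs}. Time is counted from the start of the current epoch, whose first point $\bx_0$ is its \emph{anchor}. The audits and the final selection are defined in Section~\ref{sec:audit}.

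\begin{algorithm}[t]
\caption{Self-Restarting Momentum}\label{alg:main}
\begin{algorithmic}
\STATE{\bfseries Input:} $\xin$, $\lambda$, $a$, $k$. The first epoch has anchor $\xin$.
\STATE{\bfseries Epoch with anchor $\bx_0$:} set $\mm_0=\mathbf 0$
\FOR{$t=1\dots T$}
\STATE Draw $s_t\sim\mathrm{Exp}(1)$ and set $\bw_t=\bx_{t-1}-\eta s_t\mm_{t-1}$
\STATE Set $\bg_t=\Grad(\bw_t)$ and $\bar\bg_t=\clip_{2A\sqrt T}(\bg_t)$
\STATE Set $\bx_t=\bw_t-\eta\bar\bg_t$ and $\mm_t=\mm_{t-1}+\bar\bg_t$
\STATE If $\|\mm_t\|\ge A\sqrt t$, \emph{restart}: begin a new epoch with anchor $\bx_t$
\STATE If $t=2^{\ell+1}-1$ and audit $\ell$ fails, \emph{abandon}: begin a new epoch with anchor $\bx_t$
\ENDFOR
\STATE The epoch has \emph{survived}. {\bfseries Return} the selected point $\hat\bx$
\end{algorithmic}
\end{algorithm}

The direction $-\eta\mm_{t-1}$ is the prediction of unconstrained online gradient descent. The cumulative linear loss of this learner is $-\frac\eta2\|\mm_t\|^2+\frac\eta2\sum_{i\le t}\|\bar\bg_i\|^2$. The extra step from $\bw_t$ to $\bx_t$ cancels the second term, as far as noise and non-smoothness allow. Consequently the energy
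\[
\cE_t=F(\bx_t)-F^\star+\tfrac\eta2\|\mm_t\|^2
\]
grows slowly.

\begin{Theorem}\label{thm:energy}
Let $\xi_t$ be uniform on $[0,1]$, and let $\bg'_t$ be either the gradient or a fresh oracle answer at $\bw_t-\xi_t\eta\bar\bg_t$. Let $\E_t$ denote expectation given everything before step $t$. Then, for any $\lambda$ and $a$,
\[
\E_t[\cE_t-\cE_{t-1}]\le\E_t[X_t],\qquad X_t=\eta\Big(\|\bg_t-\bg_t'\|\,\|\bar\bg_t\|-\tfrac12\|\bar\bg_t\|^2\Big)~.
\]
If $a\ge a(\lambda)$, then $\E_t[\cE_t-\cE_{t-1}]\le\lambda/3$.
\end{Theorem}

\begin{proof}
For $s\sim\mathrm{Exp}(1)$, Fubini's theorem gives the identity of \citet{zc}:
\[
\E[F(\bx+s\bv)]-F(\bx)=\int_0^\infty e^{-u}\langle\nabla F(\bx+u\bv),\bv\rangle\,\mathrm du=\E\langle\nabla F(\bx+s\bv),\bv\rangle~.
\]
So $\E_t[F(\bw_t)-F(\bx_{t-1})]=-\eta\E_t\langle\bg_t,\mm_{t-1}\rangle$. Also, $\E_t[F(\bx_t)-F(\bw_t)]=-\eta\E_t\langle\bg'_t,\bar\bg_t\rangle$. Expanding $\|\mm_t\|^2$ and regrouping,
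\[
\E_t[\cE_t-\cE_{t-1}]=\eta\,\E_t\Big[-\langle\bg_t-\bar\bg_t,\mm_{t-1}+\bar\bg_t\rangle+\langle\bg_t-\bg'_t,\bar\bg_t\rangle-\tfrac12\|\bar\bg_t\|^2\Big]~.
\]
The vector $\bg_t-\bar\bg_t$ is a non-negative multiple of $\bar\bg_t$, and it vanishes unless $\|\bar\bg_t\|=2A\sqrt T\ge\|\mm_{t-1}\|$. Hence the first inner product is non-negative, which proves the first claim.

For the second, take $\bg'_t$ to be the exact gradient and let $\zeta=\|\bg_t-\nabla F(\bw_t)\|$. By \eqref{eq:valid}, $\|\bg_t-\bg'_t\|\le\zeta+a+\|\bar\bg_t\|/8$. Therefore
\begin{equation}\label{eq:X}
X_t\le\eta\Big((\zeta+a)\|\bar\bg_t\|-\tfrac38\|\bar\bg_t\|^2\Big)\le\tfrac23\eta(\zeta+a)^2 .
\end{equation}
The expectation of the right side is at most $\frac83\eta a^2=\lambda/3$.
\end{proof}

A restart after $t$ steps removes energy at least $\frac\eta2A^2t=\kappa^2\lambda t/16$. This is much more than $t$ steps add on average, so only a limited number of steps can belong to restarted epochs.

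\subsection{Auditing the Stochastic Gradients}\label{sec:audit}

Divide an epoch into \emph{blocks} $B_j=\{2^j,\dots,2^{j+1}-1\}$ for $0\le j\le k$. Block $j$ will certify accuracy $O(\epsilon_j)$ at radius $\delta_j$, where
\[
\epsilon_j=A\,2^{-j/2},\qquad\delta_j=3\kappa\eta A\,2^{3j/2},\qquad P:=\delta_j\epsilon_j^3=\tfrac38\kappa^5\lambda a^2~.
\]
Note that $P$ does not depend on $j$. For $t\in B_j$, define the linear map
\[
\Psi_t(\bg)=\Big(\bg,\ \big\langle\bg,\clip_1\big((\bw_t-\bx_0)/\delta_j\big)\big\rangle\Big)\in\cH\times\R ,
\]
which has norm at most $\sqrt2$. We want the first of the following vectors to be small, but we observe the second:
\[
\bb_j=2^{-j}\sum_{t\in B_j}\Psi_t(\nabla F(\bw_t)),\qquad \bb_j^{0}=2^{-j}\sum_{t\in B_j}\Psi_t(\bg_t)~.
\]

The difference matters because the surviving epoch is selected from many attempts, and its short blocks may look good only because of noise. A union bound over the attempts would lose a logarithm for light-tailed noise, and a power of $N$ under our variance assumption. We instead re-measure old blocks more and more accurately as the epoch ages.

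\paragraph{Audit $\ell$.} Let $n_i=\lceil2^i/(i+1)^2\rceil$. For each $j\le\ell$, put $i=\ell-j+1$ and query each $\bw_t$ with $t\in B_j$ a further $n_i$ times. Let $\bb_j^i$ be the average of $\Psi_t(\text{answer})$ over these $2^jn_i$ queries. The audit fails if
\[
\sum_{t\in B_\ell}s_t>\kappa2^\ell,\qquad\text{or}\qquad\|\bb_j^i-\bb_j^{i-1}\|>2^{-i/4}\epsilon_j\ \text{ for some }j\le\ell~.
\]

\paragraph{Selection.} In the surviving epoch, let $\bar\bw_j$ be the mean of the $\bw_t$ with $t\in B_j$. Let $\bh_j$ be the average of $2^jn_{k-j+1}$ fresh answers at $\bar\bw_j$. Let $\hat\jmath$ be the largest $j$ with $\|\bh_j\|\le20\epsilon_j$, or $0$ if there is none. Return $\hat\bx=\bar\bw_{\hat\jmath}$.

\medskip
Audit $\ell$ costs $\sum_{j\le\ell}2^jn_{\ell-j+1}\le4\cdot2^\ell$ queries, and the selection costs the same as audit $k$. Hence a run with $n$ steps makes at most $9n$ queries. The next lemma, proved in Appendix~\ref{app:audit}, says that audits rarely fail. Its second part is needed only in Section~\ref{sec:free}.

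\begin{Lemma}\label{lem:audit}
Condition on the history at the start of block $\max\{\ell-1,0\}$ of an epoch.
\begin{enumerate}
\item If $\sigma\le a$, the probability that the epoch reaches audit $\ell$ and fails it is at most $1/500$.
\item For any $\sigma$, the same bound holds for the event that the epoch reaches audit $\ell$ and fails it while no two answers at the same $\bw_t$ differ by more than $2a$.
\end{enumerate}
\end{Lemma}

\begin{Lemma}\label{lem:time}
If $a\ge a(\lambda)$, the total number $n$ of steps of Algorithm~\ref{alg:main} satisfies
\[
\E[n]\le2T+\frac{32\gamma}{\kappa^2\lambda}~.
\]
\end{Lemma}

\begin{proof}
Truncate the run after a fixed number of steps. The bound will not depend on this number, so monotone convergence removes the truncation. Let $n_R$ and $n_A$ count the steps in restarted and abandoned epochs. Then $n\le n_R+n_A+T$.

The energy starts at most $\gamma$, is non-negative, and does not increase when a new epoch begins. Summing Theorem~\ref{thm:energy} over the steps gives
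\begin{equation}\label{eq:nR}
\frac{\kappa^2\lambda}{16}\,\E[n_R]\le\gamma+\frac\lambda3\,\E[n]~.
\end{equation}

An epoch abandoned at audit $\ell$ has fewer than $2^{\ell+1}$ steps. Charge them to the start of block $\max\{\ell-1,0\}$. By Lemma~\ref{lem:audit}, the conditional expected charge to the start of block $j$ is at most $2^{j+2}/500$, plus $2/500$ if $j=0$. The blocks started in an epoch of length $t\ge1$ satisfy $\sum_j2^j\le2t$, so these bounds sum to at most $(8t+2)/500\le t/50$. Hence
\begin{equation}\label{eq:nA}
\E[n_A]\le\E[n]/50~.
\end{equation}
Substituting \eqref{eq:nR} and \eqref{eq:nA} into $n\le n_R+n_A+T$ proves the lemma.
\end{proof}

\subsection{Guarantees at All Radii}

The following deterministic lemma turns a surviving epoch into certificates.

\begin{Lemma}\label{lem:cert}
Suppose that an epoch survives and that, for some $e\ge0$ and all $j\le k$,
\begin{equation}\label{eq:accurate}
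\|\bb_j^{k-j+1}-\bb_j\|\le\epsilon_j+e,\qquad\|\bh_j-\nabla F(\bar\bw_j)\|\le\epsilon_j+e~.
\end{equation}
Then $\|\hat\bx-\bx_0\|\le\delta_k$, and for every $\delta>0$,
\[
\st{\hat\bx}{\delta}\le26\max\big\{(6P/\delta)^{1/3},\ \epsilon_k\big\}+2e~.
\]
If $\nabla^2F$ is $J$-Lipschitz, then also $\|\nabla F(\hat\bx)\|\le C\big((JP^2)^{1/7}+\epsilon_k+e\big)$.
\end{Lemma}

\begin{proof}
\emph{Size of the blocks.} A clipped gradient forces a restart, so $\bar\bg_t=\bg_t$ throughout the epoch. Fix $j$ and let $M=A2^{(j+1)/2}$. For $t<2^{j+1}$ we have $\|\mm_t\|\le M$ and $\|\bg_t\|\le2M$, and the audits give $\sum_{t<2^{j+1}}s_t\le\kappa2^{j+1}$. Since $\bw_{t+1}-\bw_t=-\eta\bg_t-\eta s_{t+1}\mm_t$, the path $\bx_0=\bw_1,\bw_2,\dots,\bw_{2^{j+1}-1}$ has length at most
\[
\eta M2^{j+1}(2+\kappa)\le\delta_j~.
\]
Thus all points of block $j$, and their mean, lie within $\delta_j$ of $\bx_0$. In particular, the clipping in $\Psi_t$ has no effect.

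\emph{Size of $\bb_j$.} Let $p$ and $q$ be the first and last elements of $B_j$. Then $\sum_{t\in B_j}\bg_t=\mm_q-\mm_{p-1}$ has norm at most $2M$. Summation by parts gives
\[
\sum_{t\in B_j}\langle\bg_t,\bw_t-\bx_0\rangle
=\langle\mm_q,\bw_q-\bx_0\rangle-\langle\mm_{p-1},\bw_p-\bx_0\rangle-\sum_{t=p}^{q-1}\langle\mm_t,\bw_{t+1}-\bw_t\rangle ,
\]
which is at most $3M\delta_j$ in absolute value. As $2^{-j}M=\sqrt2\epsilon_j$, we get $\|\bb_j^0\|\le6\epsilon_j$. All audits were passed and $\sum_{i\ge1}2^{-i/4}\le6$, so \eqref{eq:accurate} yields
\[
\|\bb_j\|\le13\epsilon_j+e~.
\]

\emph{Small radii.} We have
\begin{equation}\label{eq:dirac}
\|\nabla F(\hat\bx)\|\le21\epsilon_{\hat\jmath}+e~.
\end{equation}
This follows from \eqref{eq:accurate} if some index passes the selection test, and from the bound on $\bb_0$ otherwise. If $\delta\le2\delta_{\hat\jmath}$, take $\by=\hat\bx$ in Definition~\ref{def:stat} and use $\epsilon_{\hat\jmath}=(P/\delta_{\hat\jmath})^{1/3}\le(2P/\delta)^{1/3}$.

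\emph{Large radii.} If $\delta>2\delta_{\hat\jmath}$, let $j\ge\hat\jmath$ be the largest index at most $k$ with $2\delta_j\le\delta$. Take $\by$ uniform on the points of block $j$. Then $\|\by-\hat\bx\|\le\delta_j+\delta_{\hat\jmath}\le\delta$ and $|\E\langle\nabla F(\by),\by-\hat\bx\rangle|\le(\delta_j+\delta_{\hat\jmath})\|\bb_j\|$. Therefore $\st{\hat\bx}{\delta}\le2\|\bb_j\|\le26\epsilon_j+2e$. Either $j=k$, or $\delta<2\delta_{j+1}<6\delta_j$ and so $\epsilon_j\le(6P/\delta)^{1/3}$.

\emph{Lipschitz Hessian.} Expand $\nabla F$ around $\bar\bw_j$. The linear terms average to zero over the block, so $\|\nabla F(\bar\bw_j)\|\le\|\bb_j\|+J\delta_j^2/2$. Call $j$ good if $\epsilon_j\ge\max\{J\delta_j^2,e\}$. A good index has $\|\bh_j\|\le17\epsilon_j$ and passes the selection test. If all indices are good, then $\hat\jmath=k$. Otherwise let $j$ be the first index that is not good. Then $\epsilon_{\hat\jmath}\le\sqrt2\epsilon_j$, and either $\epsilon_j<e$ or $\epsilon_j^7<J\delta_j^2\epsilon_j^6=JP^2$. In every case \eqref{eq:dirac} finishes the proof.
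\end{proof}

We can now state the main result.

\begin{Theorem}\label{thm:main}
Let $N\ge1000$. Run Algorithm~\ref{alg:main} with $\lambda=\gamma/N$, $a=a(\lambda)$, and the largest $k$ for which $T\le N/1000$. With probability at least $0.9$, it stops within $N$ queries and
\[
\cS(\hat\bx)\le C\lambda a^2,\qquad\text{that is,}\qquad
\st{\hat\bx}{\delta}\le\left(\frac{C\gamma a^2}{N\delta}\right)^{1/3}\ \text{ for all }\delta>0~.
\]
On the same event, if $\nabla^2F$ is $J$-Lipschitz, then
\[
\|\nabla F(\hat\bx)\|\le CJ^{1/7}(\lambda a^2)^{2/7}+Ca/\sqrt N~.
\]
\end{Theorem}

Taking $a=3G$ gives \eqref{eq:intro}. For $\omega(s)=Hs^\nu$, the bound reads
\begin{equation}\label{eq:holder}
\cS(\hat\bx)\le C\left(\frac{\gamma\sigma^2}{N}+H^{\frac2{1+\nu}}\Big(\frac\gamma N\Big)^{\frac{1+3\nu}{1+\nu}}\right).
\end{equation}
Smoothness changes the dependence on $N$, but $\delta$ and $\epsilon$ always enter through the product $\delta\epsilon^3$. This is why the one measure $\cS$ serves all of these classes.

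\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $N/3000\le T\le N/1000$. We exclude three events.

First, Lemma~\ref{lem:time} gives $9\,\E[n]\le0.02N$. So the run exceeds $N$ queries with probability at most $0.02$.

Second, the expected number of epochs that reach audit $k$ is at most $\E[n]/T\le3$. Each time, Chebyshev's inequality bounds the conditional probability that $\|\bb_j^{k-j+1}-\bb_j\|>\epsilon_j$ for some $j$ by
\[
\sum_{i\ge1}\frac{2\sigma^2}{A^2n_i}\le\frac2{\kappa^2}\sum_{i\ge0}\frac{(i+1)^2}{2^i}=\frac{24}{\kappa^2}~.
\]
The same bound applies to the $\bh_j$. So \eqref{eq:accurate} holds with $e=0$, except with probability $10^{-4}$.

Third, the energy after $i\le N$ steps of the run, plus $\lambda(N-i)/3$, is a non-negative supermartingale with initial value at most $4\gamma/3$. By the maximal inequality, the energy stays below $50\gamma$ during the first $N$ steps, except with probability $0.03$.

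Outside these events, Lemma~\ref{lem:cert} gives the gradient bound, since $\epsilon_k\le Ca/\sqrt N$. It also gives $\delta\st{\hat\bx}{\delta}^3\le CP$ for all $\delta\le6\delta_k$.

Let $\delta>6\delta_k$. Ekeland's principle \citep{ekeland} implies that, for any $\bx$ and $R>0$, some $\by$ within distance $R$ of $\bx$ has $\|\nabla F(\by)\|\le(F(\bx)-F^\star)/R$. Apply it to the last anchor with $R=\delta/2$. The resulting point is within $\delta$ of $\hat\bx$, so $\st{\hat\bx}{\delta}\le200\gamma/\delta$. Since $\delta_k\ge c(\lambda/a)N^{3/2}$, we conclude that $\delta\st{\hat\bx}{\delta}^3\le C\gamma^3/\delta_k^2\le C\lambda a^2$.
\end{proof}

\section{From All Radii to Classical Guarantees}\label{sec:classical}

Since every radius is available, the radius can be chosen in the analysis, after the run has ended. Recall that $F$ is $\rho$-weakly convex if $F+\frac\rho2\|\cdot\|^2$ is convex. The usual stationarity measure for such functions is the gradient norm of the Moreau envelope $F_\mu(\bx)=\min_\bu\{F(\bu)+\frac\mu2\|\bu-\bx\|^2\}$ \citep{dd}.

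\begin{Proposition}\label{prop:classical}
Suppose that $\st{\bx}{\delta}\le(Q/\delta)^{1/3}+e$ for all $\delta>0$, where $Q>0$ and $e\ge0$.
\begin{enumerate}
\item If $F$ is $H$-smooth, then $\|\nabla F(\bx)\|\le2(HQ)^{1/4}+e$.
\item If $F$ is $\rho$-weakly convex, then $\|\nabla F_\mu(\bx)\|\le10\max\{(\mu Q)^{1/4},e\}$ for every positive $\mu\ge2\rho$.
\end{enumerate}
\end{Proposition}

\begin{proof}
For the first claim, use $\|\nabla F(\bx)\|\le\st{\bx}{\delta}+H\delta$ with $\delta=(Q/H^3)^{1/4}$.

For the second, let $\bp$ be the minimizer defining $F_\mu(\bx)$, so that $\nabla F_\mu(\bx)=\nabla F(\bp)=\mu(\bx-\bp)$. We may assume $R=\|\bx-\bp\|>0$. If $\|\by-\bx\|\le R/8$, weak convexity gives
\[
\langle\nabla F(\by),\by-\bp\rangle\ge\mu\langle\bx-\bp,\by-\bp\rangle-\rho\|\by-\bp\|^2\ge\mu R^2\Big(\frac78-\frac{81}{128}\Big)\ge\frac{\mu R^2}5~.
\]
Write $\by-\bp=(\by-\bx)+(\bx-\bp)$ and average over $\by$. This gives $\mu R\le5\st{\bx}{R/8}\le10(Q/R)^{1/3}+5e$. Hence either $\mu R\le10e$ or $(\mu R)^4\le8000\,\mu Q$.
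\end{proof}

Table~\ref{tab} lists the consequences of Theorem~\ref{thm:main}, \eqref{eq:holder} and Proposition~\ref{prop:classical}. The fourth row is the optimal rate of SGD \citep{gl,arjevani}. The fifth is the rate of \citet{dd}. The sixth has the $\sqrt{\rho H}$ acceleration known for almost convex functions \citep{cdhs}. The last contains both second-order smooth rates of \citet{cmo}, without the logarithm in their deterministic bound. The algorithm uses none of $\delta$, $\rho$ and $J$.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Assumption & Goal & Gradient queries\\
\midrule
$\E\|\bg\|^2\le G^2$ & $(\delta,\epsilon)$-stationary & $\gamma G^2\delta^{-1}\epsilon^{-3}$\\
$\omega(s)=Hs^\nu$ & $(\delta,\epsilon)$-stationary & $\gamma H^{\frac2{1+3\nu}}(\delta\epsilon^3)^{-\frac{1+\nu}{1+3\nu}}+\gamma\sigma^2\delta^{-1}\epsilon^{-3}$\\
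$H$-smooth & $(\delta,\epsilon)$-stationary & $\gamma H^{1/2}\delta^{-1/2}\epsilon^{-3/2}+\gamma\sigma^2\delta^{-1}\epsilon^{-3}$\\
$H$-smooth & $\|\nabla F\|\le\epsilon$ & $\gamma H\epsilon^{-2}+\gamma H\sigma^2\epsilon^{-4}$\\
$\rho$-weakly convex, $\E\|\bg\|^2\le G^2$ & $\|\nabla F_{2\rho}\|\le\epsilon$ & $\gamma\rho G^2\epsilon^{-4}$\\
$\rho$-weakly convex, $H$-smooth & $\|\nabla F_{2\rho}\|\le\epsilon$ & $\gamma\sqrt{\rho H}\,\epsilon^{-2}+\gamma\rho\sigma^2\epsilon^{-4}$\\
$H$-smooth, $J$-Lipschitz Hessian & $\|\nabla F\|\le\epsilon$ & $\gamma H^{1/2}J^{1/4}\epsilon^{-7/4}+\gamma J^{1/2}\sigma^2\epsilon^{-7/2}$\\
\bottomrule
\end{tabular}
\caption{Budgets that suffice for the output of Algorithm~\ref{alg:main}, up to universal constants. The last row omits the lower-order terms $\sqrt{\gamma H}/\epsilon+\sigma^2/\epsilon^2$.}\label{tab}
\end{table}

\section{Unknown Parameters}\label{sec:free}

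Theorem~\ref{thm:main} still uses $\gamma$, $\omega$ and $\sigma$. In this section we remove them, assuming that $\|\Grad(\bx)-\nabla F(\bx)\|\le\sigma$ almost surely.

Add to each step the query $\bg'_t=\Grad(\bw_t-\xi_t\eta\bar\bg_t)$ from Theorem~\ref{thm:energy}. Raise an \emph{alarm} if
\[
\|\bg_t-\bg_t'\|>2a+\|\bar\bg_t\|/8 ,
\]
or if an audit reveals two answers at the same $\bw_t$ that differ by more than $2a$. On an alarm, double $a$, update the constants that depend on it, and begin a new epoch at the current $\bx_t$. An alarm takes precedence over the other ways of ending an epoch. Algorithm~\ref{alg:free} runs this monitored method with smaller and smaller $\lambda$. The bounds on the costs of these runs grow geometrically, which keeps logarithms out of the leading term.

\begin{algorithm}[t]
\caption{Self-Restarting Momentum with Unknown Parameters}\label{alg:free}
\begin{algorithmic}
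\STATE{\bfseries Input:} $\xin$, budget $N$, range $\Lambda\ge1$ (by default $\Lambda=N^{1/100}$)
\STATE Take the largest $k$ with $T\le N/(C_0\Lambda^5\log^3N)$, for a universal constant $C_0$
\FOR{$\lambda=1,\frac12,\frac14,\dots$ until the budget is exhausted}
\STATE Run Algorithm~\ref{alg:main} with alarms from $\xin$, starting with $a=\sqrt\lambda/\Lambda$
\ENDFOR
\STATE{\bfseries Return} the output of the last completed run, or $\xin$ if there is none
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:free}
Suppose that the noise is bounded by $\sigma$, that $\gamma$ and $\omega(1)+\sigma$ lie in $[1/\Lambda,\Lambda]$, and that $N\ge\max\{3,C_0\Lambda^5\log^3N\}$. Put
\[
a_N=a(\gamma/N),\qquad e_N=\frac{a_N\Lambda^5\log^5N}{\sqrt N}~.
\]
With probability at least $0.9$, the output of Algorithm~\ref{alg:free} satisfies
\[
\st{\hat\bx}{\delta}\le C\left(\frac{\gamma a_N^2}{N\delta}\right)^{1/3}+Ce_N\qquad\text{for all }\delta>0~.
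\]
On the same event, if $\nabla^2F$ is $J$-Lipschitz, then $\|\nabla F(\hat\bx)\|\le CJ^{1/7}(\gamma a_N^2/N)^{2/7}+Ce_N$.
\end{Theorem}

The proof is in Appendix~\ref{app:free}. With the default $\Lambda$, the only inputs are $\xin$ and $N$. The hypotheses then hold once $N$ exceeds a polynomial in $\gamma$, $\omega(1)+\sigma$ and their reciprocals. Since $a_N\le\Lambda$, the first term is at least $a_N(\Lambda^2N\delta)^{-1/3}$, so for large $N$ it dominates $e_N$ at all radii $\delta\le N^{0.3}$. Consequently, for fixed problem parameters and small enough $\epsilon$, this one algorithm attains every row of Table~\ref{tab} up to a universal constant. Here $G$ and $\sigma$ are read as almost sure bounds.

\section{Lower Bounds}

For Lipschitz objectives, \eqref{eq:intro} matches known lower bounds at each individual radius between $C\gamma/(GN^{1/4})$ and $c\gamma\sqrt N/G$. These are the bounds of \citet{cmo} for stochastic gradients and of \citet{kornowski} for zero-respecting methods with exact gradients. We now show that the bound on $\cS$ is tight for every modulus.

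\begin{Theorem}\label{thm:lower}
Let $\cH=\ell_2$ and fix $\omega,\sigma,\gamma,N$. If $\sigma>0$, assume $\omega(\gamma\sqrt N/\sigma)\ge\sigma/\sqrt N$. For every randomized algorithm making $N$ queries, there are an $F$ satisfying \eqref{eq:modulus} and $F(\xin)-F^\star\le\gamma$, and an oracle with noise bounded by $\sigma$, such that with probability at least $1/3$ the output satisfies
\[
\cS(\hat\bx)\ \ge\ \sup_{\delta>0}\ \delta\,\epsilon_{\hat\bx}(\delta)^3\ \ge\ c\,\frac\gamma N\,a\Big(\frac\gamma N\Big)^2 .
\]
\end{Theorem}

The assumption holds for all large $N$. For $H$-smooth objectives it says $N\ge\sigma^2/(\gamma H)$. With fewer queries, the gradient at $\xin$ is already $O(\sigma/\sqrt N)$. The proof, in Appendix~\ref{app:lower}, uses a two-point test when noise dominates. Otherwise it uses a smoothed maximum of coordinates, as in the convex lower bounds of \citet{ny} and \citet{gn}.

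\section{Conclusion}

The radius in $(\delta,\epsilon)$-stationarity does not have to be chosen. One point can be stationary at every radius for the cost of a single radius, and the resulting measure $\cS$ has minimax rate $\frac\gamma Na(\frac\gamma N)^2$ across non-smooth, H\"older smooth and smooth objectives. The usual rates for smooth, second-order smooth and weakly convex problems hold at that same point.

Several questions remain. The audits store the query points of an epoch, and we do not know whether a constant number of vectors suffices for the same guarantee under noise. Theorem~\ref{thm:free} requires bounded noise and a long burn-in, both of which it would be good to relax. Finally, we do not know whether one point can satisfy the centered definition of \citet{cmo} at all radii at the same rate.

\appendix

\section{Proof of Lemma~\ref{lem:audit}}\label{app:audit}

By Markov's inequality, the test on $\sum_{t\in B_\ell}s_t$ fails with probability at most $1/\kappa$.

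Fix $j\le\ell$ and let $i=\ell-j+1$. For $t\in B_j$, let $\bd_t$ be the mean of the $n_i$ answers at $\bw_t$ used in $\bb_j^i$, minus the mean of the $n_{i-1}$ answers used in $\bb_j^{i-1}$. For $i=1$ the latter is the single answer $\bg_t$. In part 1, let $I_t=1$. In part 2, let $I_t$ indicate that these $n_i+n_{i-1}$ answers are pairwise within $2a$. On the event that we are bounding,
\[
\bb_j^i-\bb_j^{i-1}=2^{-j}\sum_{t\in B_j}\Psi_t(I_t\bd_t)~.
\]

Consider i.i.d.\ answers at a fixed point. The indicator $I_t$ is a symmetric function of them. The coefficients with which they enter $\bd_t$ sum to zero, and the squares of these coefficients sum to $1/n_i+1/n_{i-1}$. By exchangeability, $\E[I_t\bd_t]=0$ and
\[
\E\|I_t\bd_t\|^2=\Big(\frac1{n_i}+\frac1{n_{i-1}}\Big)\cdot\frac12\E\big[I_t\|\bg-\tilde\bg\|^2\big]\le\frac{3(i+1)^2}{2^i}\cdot2a^2 ,
\]
where $\bg$ and $\tilde\bg$ are two of the answers. The last step uses $\sigma\le a$ in part 1, and the definition of $I_t$ in part 2.

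We next check that the summands are orthogonal.
\begin{itemize}
\item If $j<\ell$, condition on the history just before audit $\ell-1$. The points of block $j$ are fixed and both batches are fresh. We may draw both batches at this moment, whether or not the epoch continues. The summands are then independent.
\item If $j=\ell$, condition on the history at the start of block $\ell$. Draw the audit answer at $\bw_t$ together with $\bg_t$, and hide it from the algorithm until the audit. Set the summands after the end of the epoch to zero. Since $\Psi_t$ is determined before the answers at $\bw_t$, the summands are martingale differences.
\end{itemize}
Neither conditioning time is earlier than the one in the statement. In both cases the normalized sum has second moment at most $12a^22^{-j}(i+1)^22^{-i}$. By Chebyshev's inequality, its norm exceeds $2^{-i/4}\epsilon_j$ with probability at most $12\kappa^{-2}(i+1)^22^{-i/2}$. Since $\sum_{i\ge0}(i+1)^22^{-i/2}<68$, the total probability is at most $1/\kappa+816/\kappa^2<1/500$. \qed

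\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

Write $L=\log N$. Until $C_0$ is fixed below, the constants $C$ do not depend on it.

\paragraph{The number of alarms.} For $\lambda\le1$ we have
\[
\sqrt\lambda/\Lambda\le a(\lambda)\le\Lambda ,
\]
because $\Omega(\Lambda\sqrt\lambda)\ge\sqrt\lambda\,\Omega(1)\ge\sqrt\lambda/\Lambda$ and $\Omega(\lambda/\Lambda)\le\Omega(1)\le\Lambda$. If $a\ge a(\lambda)$, no alarm is possible. Indeed, by \eqref{eq:valid}, two answers at one point differ by at most $2\sigma\le2a$, and
\[
\|\bg_t-\bg'_t\|\le\sigma+\Omega(\eta\|\bar\bg_t\|)\le2a+\|\bar\bg_t\|/8~.
\]
So $a\le2a(\lambda)$ throughout the run with parameter $\lambda$. If $\lambda\ge1/(\Lambda N)$, that run has at most $CL$ alarms.

\paragraph{The cost of one run.} Fix $\lambda\in[1/(\Lambda N),1]$. If a step raises no alarm, the computation in \eqref{eq:X}, with $2a$ in place of $\zeta+a$, gives $X_t\le\lambda/3$. In every step,
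\[
\eta\|\bar\bg_t\|\le2\eta A\sqrt T\le R:=\kappa\Lambda\sqrt{\lambda T}~.
\]
Since $\Omega(s)\le\Lambda(1+s)$, a step that raises an alarm has
\[
X_t\le2R\,\Omega(R)\le C\big(\Lambda^2\sqrt{\lambda T}+\Lambda^3\lambda T\big)~.
\]

We now repeat the proof of Lemma~\ref{lem:time}. The step size changes only when the momentum is reset. So the first part of Theorem~\ref{thm:energy} gives \eqref{eq:nR} with $\gamma$ replaced by $\gamma+CL(\Lambda^2\sqrt{\lambda T}+\Lambda^3\lambda T)$. An abandoned epoch has no alarm, so part 2 of Lemma~\ref{lem:audit} gives \eqref{eq:nA}. Epochs ended by alarms contain at most $CLT$ steps. Therefore
\[
\E[n]\le C\Big(\frac\gamma\lambda+L\Lambda^2\sqrt{T/\lambda}+L\Lambda^3T\Big)\le C\Big(\frac\gamma\lambda+L^2\Lambda^5T\Big),
\]
where we used $L\Lambda^2\sqrt{T/\lambda}\le\gamma/\lambda+L^2\Lambda^4T/\gamma$ and $\gamma\ge1/\Lambda$. The run makes at most $10n$ queries.

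\paragraph{The last completed run.} Let $\lambda_*$ be the smallest power of two that is at least $C_1\gamma/N$, where $1\le C_1\le C_0$. Then $1/(\Lambda N)\le\lambda_*\le1$. There are at most $CL$ runs with $\lambda\ge\lambda_*$, and their expected total cost is at most
\[
C\Big(\frac{\gamma}{\lambda_*}+L^3\Lambda^5T\Big)\le CN\Big(\frac1{C_1}+\frac1{C_0}\Big)~.
\]
Fix $C_1$ and $C_0$ so that this is at most $N/20$. With probability at least $0.95$ all these runs finish, and the last completed run has $\lambda\le\lambda_*$. By \eqref{eq:amono}, its surviving epoch has $a\le Ca_N$. Hence
\[
P\le C\gamma a_N^2/N,\qquad\epsilon_k\le Ca_N/\sqrt T\le Ce_N~.
\]

\paragraph{Accuracy of the estimates.} Within the budget, at most $N/T$ epochs reach audit $k$. Each produces at most $2(k+1)$ of the estimates in \eqref{eq:accurate}. Each estimate averages at least $T/(k+2)^2$ fresh answers. So the expected sum of all their squared errors is at most $C\sigma^2L^3N/T^2$. With probability at least $0.95$, all these errors are at most
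\[
e=C\sigma L^{3/2}\sqrt N/T\le Ce_N ,
\]
where we used $\sigma\le a_N$ and $T\ge cN/(\Lambda^5L^3)$. Lemma~\ref{lem:cert} does not require $a\ge a(\lambda)$. Applying it to the last completed run proves both claims. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take $\xin=\mathbf 0$. Let $\lambda=\gamma/N$, $a=a(\lambda)$ and $r=\lambda/a$, so that $a=\omega(r)+\sigma$. We use the following consequence of concavity: $\omega(s)\ge\omega(R)\min\{s/R,1\}$ for all $s\ge0$ and $R>0$.

\paragraph{Case 1: $\sigma\ge a/2$.} Put $\epsilon=\sigma/(10\sqrt N)$ and $D=\gamma\sqrt N/\sigma$. Let $f:\R\to\R$ have a derivative that equals $0$ on $(-\infty,-2D]$, equals $\epsilon$ on $[-D,\infty)$, and is linear in between. Define $F_\pm(\bx)=f(\pm x_1)$. Both functions have initial gap $\frac32\epsilon D\le\gamma$. Both satisfy \eqref{eq:modulus}, because $\epsilon\le\omega(D)$.

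The oracle returns $\pm\sigma/2$ times the first basis vector, with the probabilities that make it unbiased. Its noise is at most $\sigma$. These probabilities lie in $[0.4,0.6]$, and at any point they differ by at most $2\epsilon/\sigma$ between the two instances. So each query contributes at most $17\epsilon^2/\sigma^2$ to the Kullback--Leibler divergence between the two transcripts. By Pinsker's inequality, their total variation distance is at most $\sqrt{0.085}<0.3$.

Hence, for one choice of sign, the output on $F_\pm$ has $\pm\hat x_1\ge0$ with probability at least $0.35$. On that event the gradient is constant, with norm $\epsilon$, within distance $D$ of $\hat\bx$. Finally, $D\epsilon^3=\lambda\sigma^2/1000\ge c\lambda a^2$.

\paragraph{Case 2: $\omega(r)\ge a/2$.} The oracle is exact. For distinct standard basis vectors $\bv_1,\dots,\bv_{2N}$, to be chosen, and for $\theta=\omega(r)/20$, define
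\[
\phi_t(\bx)=\max\Big\{-20rN,\ \max_{i\le t}\big(\langle\bv_i,\bx\rangle-5ri\big)\Big\},\qquad
F^{(t)}(\bx)=\theta\min_\bu\Big\{\phi_t(\bu)+\frac{\|\bu-\bx\|^2}{2r}\Big\}~.
\]
Let $F=F^{(2N)}$. Each $\phi_t$ is convex and $1$-Lipschitz. By standard properties of the Moreau envelope, the minimizer $\bu$ is within $r$ of $\bx$, the gradient $\nabla F^{(t)}(\bx)$ lies in $\theta\,\partial\phi_t(\bu)$, and $\nabla F^{(t)}$ is $(\theta/r)$-Lipschitz. So gradients of $F$ at distance $s$ differ by at most $\theta\min\{s/r,2\}\le\omega(s)$. The initial gap is at most $20\theta rN\le\gamma$.

Suppose that $|\langle\bv_i,\bx\rangle|\le r$ for all $i\ge t$. Within distance $r$ of $\bx$, the $t$-th affine term then exceeds all later ones. Thus $\phi_t=\phi_{2N}$ on that ball, and $\nabla F(\bx)=\nabla F^{(t)}(\bx)$.

We choose the vectors in order. Simulate the algorithm, answering its $t$-th query $\bx_t$ with $\nabla F^{(t)}(\bx_t)$, and write $\bx_{N+1}=\hat\bx$. The law of $\bx_t$ depends only on $\bv_1,\dots,\bv_{t-1}$. Since $\bx_t\in\ell_2$, there is an index $K_t>K_{t-1}$ such that, with probability at least $1-1/(2N+2)$, all coordinates of $\bx_t$ from $K_t$ onward have absolute value at most $r$. For $t\le N$, let $\bv_t$ be the basis vector with index $K_t$. Let $\bv_{N+1},\dots,\bv_{2N}$ be distinct basis vectors with indices at least $K_{N+1}$.

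With probability at least $1/2$, all these events hold. The simulation then agrees with the run on $F$, and $|\langle\bv_i,\hat\bx\rangle|\le r$ for all $i>N$. If the constant term attains the maximum in $\phi_{2N}(\bu)$, then $\langle\bv_i,\bu\rangle\le-10rN$ for these $N$ indices, and so $\|\bu-\hat\bx\|\ge9rN^{3/2}$. Therefore every gradient of $F$ within distance $\delta=7rN^{3/2}$ of $\hat\bx$ lies in $\theta\cdot\mathrm{conv}\{\bv_1,\dots,\bv_{2N}\}$. Every vector in that convex set has norm at least $\theta/\sqrt{2N}$. Hence
\[
\delta\,\epsilon_{\hat\bx}(\delta)^3\ge cr\theta^3\ge c\lambda a^2~.\qquad\qed
\]

\end{document}
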